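\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\newcommand{\reals}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bom}{\bm\omega}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}

\title{Sharp Nearest Neighbors:\\ From Known to Unknown Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k^*$-nearest neighbors rule of Anava and Levy minimizes a high-probability error bound over weighted averages, given the Lipschitz constant and a bound on the noise. We remove the restriction to weighted averages and the need to know the smoothness. Under the original assumptions, we give an explicit nonlinear rule whose error radius is strictly smaller on every dataset, and is optimal among all estimators up to a factor $1+o(1)$. For an arbitrary family of moduli of continuity, we then characterize the radii that one estimator can guarantee simultaneously, again up to a factor $1+o(1)$. Both factors tend to one as the failure probability tends to zero, uniformly in the sample size, the data points and the family.
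\end{abstract}

\section{Introduction}
A nearest neighbor method must decide how many neighbors to trust, and how much. Anava and Levy \cite{AL} made this decision separately at each decision point, for an arbitrary finite dataset. They bounded the error of a weighted average by a Lipschitz bias term plus a Hoeffding deviation term. Their main theorem gives the exact minimizer of this bound and its value $C\lambda$.

This leaves two questions. The first is whether $C\lambda$ is the best possible guarantee, since an estimator could be nonlinear or could use the distances between the data points. The second is what can be guaranteed when the Lipschitz constant is unknown, or when the function has some other modulus of continuity. Because the original theorem is an exact optimization, we seek answers with exact leading constants.

Write $\Lambda=\log(2/\delta)$, where $\delta$ is the failure probability. Our first result replaces the quadratic equation that defines $C\lambda$ by another explicit equation. Its solution is always smaller, is attained by a simple rule, and is optimal up to a factor $1+O(\log\Lambda/\Lambda)$. On some instances every affine estimator needs a radius $3/2$ times as large.

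Our main result concerns an arbitrary assignment of target radii to moduli of continuity. Up to a factor $1+O(\Lambda^{-1/2})$, one estimator can meet all the targets if and only if they satisfy a pairwise condition and a Kraft inequality. From this we obtain the sharp price of not knowing the Lipschitz constant. For regularly spread data in dimension $p$ it is
\[
\Big(1+\sqrt{1+(\log\log n)/\Lambda}\Big)^{2/(p+2)} .
\]

Section~\ref{sec:def} sets up the problem. Section~\ref{sec:alg} contains the theorems, two algorithms and some special cases, and Section~\ref{sec:conc} discusses what remains open. Technical lemmas are proved in the appendix.

\subsection{Related Work}
Minimax linear weights for a fixed design go back to Sacks and Ylvisaker \cite{SY}. With Gaussian noise and a known convex class, affine procedures are nearly optimal \cite{Donoho,AK}. For bounded outcomes and Lipschitz classes, Ishihara, Sawada and Yata \cite{ISY} minimize the worst-case squared error over linear shrinkage estimators.

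The closest work to our first theorem is by Juditsky and Nemirovski \cite{JN09}, who build on Donoho and Liu \cite{DL}. For several observation schemes they attain a radius given by a Hellinger modulus, and prove it optimal within the factor $2\log(2/\delta)/\log(1/(4\delta))$, which exceeds two. Our radius is such a modulus, so the principle is theirs. We add its evaluation for bounded noise, an explicit estimator, and a lower bound with factor tending to one. The estimator uses betting products of the kind studied in \cite{WR}.

Pointwise adaptation begins with Lepski \cite{Lepski}. Sharp constants are known asymptotically, for moment losses in Gaussian white noise and particular scales of classes \cite{LS,KT}. Cai and Low \cite{CL05,CL06} use a between-class modulus, the Gaussian analogue of our pairwise condition, to obtain rate-optimal adaptation, including under probabilistic error. Juditsky and Nemirovski \cite{JN20} combine pairwise procedures over finitely many convex sets, at a cost logarithmic in their number. Adaptive nearest neighbor rules with unspecified constants or logarithmic losses appear in \cite{Kpotufe,BDFM}. We know of no earlier characterization of simultaneously attainable radii that has a sharp constant and holds for every design.

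We also borrow three techniques. These are the intersection of confidence intervals \cite{GN}, union bounds with Kraft weights \cite{BBM}, and mixtures over separated scales, which produce the iterated logarithm in adaptive testing \cite{Spokoiny,Armstrong}.

\section{Problem Definition}\label{sec:def}
Fix points $x_0,x_1,\dots,x_n$ in a metric space, numbered so that $d_i=d(x_i,x_0)$ is nondecreasing. We observe $y_i=f(x_i)+\epsilon_i$ for $i\in[n]$ and wish to estimate $f(x_0)$. The assumptions are as follows.
\begin{enumerate}
\item[(1)] \textbf{Smoothness.} A \emph{modulus} is a continuous, nondecreasing, subadditive function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The class $\cF_\omega$ consists of the real functions with $|f(x)-f(x')|\le\omega(d(x,x'))$ for all $x,x'$. We write $\bom=(\omega(d_i))_{i\le n}$. The setting of \cite{AL} is $\omega(s)=Ls$.
\item[(2)] \textbf{Noise.} As in \cite{AL}, the $\epsilon_i$ are independent and centered, and $|\epsilon_i|\le b$ for a known $b$. We rescale so that $b=1$.
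\end{enumerate}
Throughout, $0<\delta\le1/16$, $\Lambda=\log(2/\delta)$ and $z=\sqrt{2\Lambda}$. The norm is Euclidean. Inequalities between vectors, positive parts and addition of scalars act coordinatewise. Constants in $O(\cdot)$ are absolute.

The $k^*$-NN rule solves
\[
H(\bom,C)=\min_{\alpha\in\Delta_n}\ C\|\alpha\|+\langle\alpha,\bom\rangle \qquad\mathbf{(P2)}
\]
over the simplex $\Delta_n$, with $C=z$. Its error is at most $H(\bom,z)$ with probability at least $1-\delta$. By \cite[Theorem 3.1]{AL} and its proof, for any nonnegative vector $\bom$ the value $H=H(\bom,C)$, denoted there by $C\lambda$, is the solution of
\begin{equation}\label{eq:H}
\|(H-\bom)_+\|=C .
\end{equation}

We study the error itself rather than this bound. Let $\Omega$ be a nonempty family of moduli. A \emph{profile} is a map $r:\Omega\to(0,\infty)$. It is \emph{attainable} if some estimator $\hat f$, possibly randomized, satisfies
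\[
\PP\big(|\hat f-f(x_0)|>r(\omega)\big)\le\delta
\quad\text{for all $\omega\in\Omega$, $f\in\cF_\omega$ and noise as in (2).}\qquad\mathbf{(P3)}
\]
The estimator may depend on the profile and on all the points, but it is not told $\omega$. When $\Omega$ has one element, a profile is a single radius.

\section{Algorithm and Analysis}\label{sec:alg}
For $C=z$, Equation~\eqref{eq:H} says that neighbor $i$ contributes $t_+^2/2$ towards a total of $\Lambda$, where $t=H-\omega(d_i)$. The correct contribution turns out to be larger. Define
\[
I(t)=\begin{cases}
0,& t\le0,\\
\frac12\log\frac{(1-t)^2}{1-2t},&0<t\le\frac13,\\[2pt]
\frac12\log(4t),&\frac13<t<1,\\
\infty,&t\ge1,
\end{cases}
\qquad
\gamma(t)=\begin{cases}
0,&t\le0,\\
\frac{t}{1-2t},&0<t\le\frac13,\\
1,&t>\frac13 .
\end{cases}
\]
For a vector $t$ put $I(t)=\sum_iI(t_i)$. For $A>0$ let
\[
R(\bom,A)=\min\{r:\ I(r-\bom)\ge A\}.
\]
The minimum exists because $I$ is nondecreasing and right-continuous.

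\begin{theorem}\label{thm:known}
For every dataset and modulus, Algorithm~\ref{alg:known} attains the radius $R(\bom,\Lambda)$, and
\[
R(\bom,\Lambda)<H(\bom,z).
\]
Conversely, every attainable radius $r$ satisfies $R(\bom,\Lambda)\le\big(1+O(\log\Lambda/\Lambda)\big)\,r$.
\end{theorem}

For a general profile write $h_\omega=r(\omega)-\bom\in\reals^n$ and $r_0=\inf_\Omega r$. Group the moduli into \emph{octaves} $\Omega_j=\{\omega:2^{-j}\le r(\omega)<2^{1-j}\}$, $j\in\mathbb Z$. Call $r$ \emph{feasible} if the following two conditions hold.
\begin{enumerate}
\item[(F1)] For all $\omega,\omega'\in\Omega$, including $\omega=\omega'$, we have $I\big((h_\omega+h_{\omega'})/2\big)\ge\Lambda$.
\item[(F2)] The nonempty octaves with $j\ge1$ can be given numbers $\ell_j\ge0$ such that $\sum_je^{-\ell_j}\le1$ and
\[
I\Big(\frac{h_\omega+r_0}2\Big)\ge\frac14\Big(\sqrt\Lambda+\sqrt{\Lambda+\ell_j}\Big)^2\qquad\text{for all }\omega\in\Omega_j .
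\]
\end{enumerate}
The first condition lets us separate any two classes. The second lets us separate a constant function from alternatives at all scales at once. Our main theorem says that there is no other obstacle.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, for every dataset, every family $\Omega$ and every profile $r$:
\begin{enumerate}
\item[(a)] if $r$ is feasible, then $(1+K/\sqrt\Lambda)\,r$ is attainable;
\item[(b)] if $r$ is attainable, then $(1+K/\sqrt\Lambda)\,r$ is feasible.
\end{enumerate}
\end{theorem}

In particular, one may take all moduli at once. Put $\bar\ell=\log\log(en)$ and $C_n=z+\sqrt{z^2+2\bar\ell}$.

\begin{corollary}\label{cor:all}
On the family of all moduli, the profile $(1+K/\sqrt\Lambda)\,r^\circ$ is attainable, where
\[
r^\circ(\omega)=2R(\bom/2,\,C_n^2/8)\le H(\bom,C_n).
\]
\end{corollary}

The proofs use the following elementary bounds, verified in Appendix~\ref{app:I}:
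\begin{gather}
\frac{t^2}2<I(t)\le2t^2\quad(0<t<1),\qquad I(t)\le\frac{t^2}{2(1-2t)}\quad(0\le t\le\tfrac13),\label{eq:quad}\\
I(at)\ge\sqrt a\,I(t)\quad(a\ge1).\label{eq:scale}
\end{gather}
Since $ar-\bom\ge a(r-\bom)$, multiplying a profile by $a\ge1$ multiplies the left sides in (F1) and (F2) by at least $\sqrt a$.

Both theorems rest on the next two lemmas. A set is \emph{down-closed} if, whenever it contains $u$, it contains every $u'\le u$.

\begin{lemma}\label{lem:sep}
Let $G_\omega\subset\reals^n$, $\omega\in\Omega$, be down-closed Borel sets with $\PP(\epsilon\notin G_\omega)\le\delta/2$ for all noise as in (2). Suppose that for all $\omega,\omega'$, no $u\in G_\omega$ and $v\in G_{\omega'}$ satisfy $u+v>h_\omega+h_{\omega'}$. Then $r$ is attained by
\[
\hat f=\inf\{a:\ y-a+h_\omega\in G_\omega\text{ for some }\omega\in\Omega\}.
\]
\end{lemma}
\begin{proof}
The displayed set contains all large $a$. Fix $\omega_0$ and $v\in G_{\omega_0}$. The set contains no $a$ with $y-a+v>h_{\omega_0}$, so $\hat f$ is finite. It is monotone in $y$ and commutes with adding constants, so it is continuous.

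Let $f\in\cF_\omega$ and $\theta=f(x_0)$. With probability at least $1-\delta$, both $\epsilon$ and $-\epsilon$ lie in $G_\omega$. For $a=\theta+r(\omega)$ we have $y-a+h_\omega\le\epsilon$, so $\hat f\le\theta+r(\omega)$. If $a<\theta-r(\omega)$ and $u=y-a+h_{\omega'}\in G_{\omega'}$, then
\[
u+(-\epsilon)\ge\theta-\bom-a+h_{\omega'}>h_\omega+h_{\omega'},
\]
which is excluded. Hence $\hat f\ge\theta-r(\omega)$.
\end{proof}

\begin{lemma}\label{lem:bet}
For $t\in[0,\infty)^n$ and a real number $0<A\le I(t)$, let
\[
B(t,A)=\Big\{u:\ u\le1\text{ on }\supp t,\quad \prod_i\big(1+\gamma(t_i)u_i\big)_+\le e^A\Big\}.
\]
This set is down-closed, $\PP(\epsilon\notin B(t,A))\le e^{-A}$, and no $u,v\in B(t,A)$ satisfy $u+v>2t$ on $\supp t$.
\end{lemma}
\begin{proof}
The factors are nonnegative and nondecreasing. At $u=\epsilon$ they are independent with mean one, so Markov's inequality gives the probability bound.

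Suppose that such $u,v$ exist. Let $t_i>0$ and $\gamma=\gamma(t_i)$. Then $t_i<1$ and $u_i,v_i\in(-1,1]$. From $(1-u_i)(1-v_i)\ge0$ we get
\[
(1+\gamma u_i)(1+\gamma v_i)\ge1-\gamma^2+\gamma(1+\gamma)(u_i+v_i)>1-\gamma^2+2t_i\gamma(1+\gamma)=e^{2I(t_i)} .
\]
Multiplying over $\supp t$ gives $e^{2A}>e^{2I(t)}$, a contradiction.
\end{proof}

The matching lower bound is proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:two}
If $r$ is attainable, then for all $\omega,\omega'\in\Omega$,
\[
I\big((h_\omega+h_{\omega'})/2\big)\ge\max\big\{\tfrac14,\ \Lambda-\tfrac12\log\Lambda-O(1)\big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $t=(R(\bom,\Lambda)-\bom)_+$. Lemmas~\ref{lem:sep} and~\ref{lem:bet} apply with $G_\omega=B(t,\Lambda)$, and the resulting estimator is Algorithm~\ref{alg:known}.

The left limit of $I$ at any $s>0$ exceeds $s^2/2$. This follows from \eqref{eq:quad} and $\log2>1/2$. By \eqref{eq:H}, $I(r-\bom)>\Lambda$ for some $r<H(\bom,z)$, which gives the strict inequality.

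If $r$ is attainable, Lemma~\ref{lem:two} gives $\Lambda/I(r-\bom)\le1+O(\log\Lambda/\Lambda)$. Now apply \eqref{eq:scale}.
\end{proof}

For Theorem~\ref{thm:main} we fix
\[
m=\lceil8\sqrt\Lambda\rceil\ge15,\qquad\eta=1/m,\qquad\Lambda'=\Lambda+13m=(1+O(\eta))\Lambda,\qquad z'=\sqrt{2\Lambda'} .
\]
A union bound over all pairs of moduli would be too expensive. The next lemma, proved in Appendix~\ref{app:dict}, reduces the tests needed at one scale to $e^{O(m)}$, independently of $n$ and $\Omega$.

\begin{lemma}\label{lem:dict}
Let $\phi(t)$ be either $I(t)$ or $\|t_+\|^2/2$, and let $\rho,A>0$. There is a set $\cD(\phi,\rho,A)$ of at most $e^{12m}$ nonincreasing vectors $g\in\{0,\eta\rho,2\eta\rho,\dots,\rho\}^n$, each with $\phi(g)\ge(1-\eta)A$, that has the following property. For every nonincreasing $t\in\reals^n$ with $t_1\le\rho$ and $\phi(t)\ge A$, some $g$ in the set satisfies $g\le t+\eta\rho$ on $\supp g$.
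\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $\rho_j=2^{1-j}$, $z_j=\sqrt{2\Lambda+2\ell_j}$ and $z_j'=\sqrt{2\Lambda'+2\ell_j}$. The right side in (F2) equals $(z+z_j)^2/8$.

\textbf{The tests.} Let $\cD_j$ consist of the vectors of $\cD(I,\rho_j,\Lambda)$ multiplied by $\big(\Lambda'/((1-\eta)\Lambda)\big)^2=1+O(\eta)$. By \eqref{eq:scale}, every $g\in\cD_j$ has $I(g)\ge\Lambda'$. By (F1), if $\omega\in\Omega_j$ and $r(\omega')\le r(\omega)$, then some $g\in\cD_j$ satisfies
\begin{equation}\label{eq:near}
2g\le h_\omega+h_{\omega'}+O(\eta\rho_j)\quad\text{on }\supp g .
\end{equation}

Next suppose that $\rho_j<\eta$ and $\Omega_j\ne\emptyset$. By (F2) and \eqref{eq:quad},
\[
\|(h_\omega+r_0)_+\|^2\ge(1-2\eta)(z+z_j)^2\qquad(\omega\in\Omega_j).
\]
Apply the quadratic case of Lemma~\ref{lem:dict} with $\rho=2\rho_j$ and $A=(1-2\eta)(z+z_j)^2/2$, and multiply the vectors by a suitable factor $1+O(\eta)$. We obtain a set $\cE_j$ of at most $e^{12m}$ vectors with $\|g\|\ge z'+z_j'$, such that each $\omega\in\Omega_j$ has some $g\in\cE_j$ with
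\begin{equation}\label{eq:far}
g\le h_\omega+r_0+O(\eta\rho_j)\quad\text{on }\supp g .
\end{equation}
For all other $j$ let $\cE_j=\emptyset$.

For $\omega\in\Omega_j$, let $G_\omega$ be the set of $u$ such that:
\begin{enumerate}
\item[(G1)] $u_1\le1$;
\item[(G2)] $u\in B(g,\Lambda')$ for all $g\in\cD_i$, whenever $\rho_j\le\rho_i\le m^2\rho_j$ or $\eta\le\rho_i\le m$;
\item[(G3)] $\langle g,u\rangle\le z'\|g\|$ for all $g\in\cE_j$, and $\langle g,u\rangle\le z_i'\|g\|$ for all $i$ and $g\in\cE_i$;
\item[(G4)] $u_1+\dots+u_k\le\eta\rho_jk+\Lambda'/(2\eta\rho_j)$ for all $k\le n$.
\end{enumerate}
This set is closed and down-closed. At most $4\log_2m+2$ indices $i$ occur in (G2). Lemma~\ref{lem:bet}, Appendix~\ref{app:hoeff} and $\sum_ie^{-\ell_i}\le1$ therefore give
\[
\PP(\epsilon\notin G_\omega)\le(4\log_2m+5)\,e^{12m-\Lambda'}\le e^{-\Lambda}=\delta/2 .
\]

\textbf{Separation.} We check the remaining hypothesis of Lemma~\ref{lem:sep} for the profile $(1+2M\eta)r$, where $M$ is a large absolute constant. If it fails, there are $\omega\in\Omega_j$ and $\omega'\in\Omega_{j'}$ with $r(\omega')\le r(\omega)$, and $u\in G_\omega$, $v\in G_{\omega'}$, such that
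\begin{equation}\label{eq:bad}
u+v>h_\omega+h_{\omega'}+M\eta\rho_j .
\end{equation}

\emph{Case 1: $\rho_j>m$.} By (F1), the first coordinates of $h_\omega$ and $h_{\omega'}$ are positive. So $u_1+v_1>M$, contradicting (G1).

\emph{Case 2: $\eta\le\rho_j\le m$, or $\rho_j\le m^2\rho_{j'}$.} Take $g$ from \eqref{eq:near}. Both $u$ and $v$ lie in $B(g,\Lambda')$ by (G2), and $u+v>2g$ on $\supp g$. This contradicts Lemma~\ref{lem:bet}.

\emph{Case 3: $\rho_j<\eta$ and $\rho_{j'}<\eta^2\rho_j$.} Here $r_0\le\eta\rho_j$, so \eqref{eq:far} gives $g\in\cE_j$ with $g\le h_\omega+O(\eta\rho_j)$ on $\supp g$. The positive coordinates of $h_{\omega'}$ form an initial segment $[k]$, and $\supp g$ is also an initial segment.

If $\supp g\subset[k]$, then $u+v>g$ on $\supp g$. Hence $\langle g,u+v\rangle>\|g\|^2\ge(z'+z_j')\|g\|$, contradicting (G3).

Otherwise $[k]\subset\supp g$. Then $h_\omega\ge-O(\eta\rho_j)$ on $[k]$, and \eqref{eq:bad} gives $u+v>(M-O(1))\eta\rho_j$ there. By (F1) and \eqref{eq:quad}, $\Lambda\le I(h_{\omega'})\le2k\rho_{j'}^2$. So (G4) yields
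\[
\frac1k\sum_{i\le k}(u_i+v_i)\le2\eta\rho_j+\frac{\Lambda'}{\eta\rho_{j'}k}\le2\eta\rho_j+\frac{2\Lambda'}{\Lambda}\cdot\frac{\rho_{j'}}\eta=O(\eta\rho_j),
\]
a contradiction for large $M$.
\end{proof}

The converse needs a lower bound against many scales, proved in Appendix~\ref{app:many}. Write
\[
s(\omega)=\big\|\big(h_\omega+r_0+2\eta r(\omega)\big)_+\big\| .
\]

\begin{lemma}\label{lem:many}
Let $r$ be attainable and $s\ge z$. Suppose that $\omega_1,\dots,\omega_N\in\Omega$ satisfy $r(\omega_1)\le\eta$, $r(\omega_{k+1})\le r(\omega_k)/2$ for $k<N$, and $s(\omega_k)\le s$ for all $k$. Then
\[
z+\sqrt{z^2+2\log N}\le(1+O(\eta))\,s .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Enlarging a profile preserves attainability. By Lemma~\ref{lem:two} and \eqref{eq:scale}, after multiplying $r$ by $1+O(\eta)$ we may assume (F1). Then $nI(r(\omega))\ge\Lambda$ for all $\omega$, so $r_0>0$. Using $h_{\omega'}\le r(\omega')$ in (F1) and letting $r(\omega')\downarrow r_0$, we get
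\begin{equation}\label{eq:base}
I\big((h_\omega+r_0)/2\big)\ge\Lambda\qquad(\omega\in\Omega).
\end{equation}

Let $\tilde r=a(1+2\eta)r$, with $a\ge1$ to be chosen. No implied constant below depends on $a$. Consider the finitely many nonempty octaves of $\tilde r$ with $j\ge1$. Call one \emph{small} if all its moduli have $r(\omega)\le\eta$. At most $\log_2m+1$ of them are not small, and to these we give $\ell_j=\log(4m)$.

For a small octave let $s_j$ be the infimum of $s(\omega)$ over it. By \eqref{eq:base} and \eqref{eq:quad}, $s_j\ge z$. List the small octaves in order of increasing $s_j$, let $N_j$ be the position of $j$ in the list, and set
\[
\ell_j=(1+\eta)\log N_j+\log(4m).
\]
Since $\sum_{N\ge1}N^{-1-\eta}\le m+1$, we have $\sum_je^{-\ell_j}\le1$.

From each of the first $N_j$ small octaves choose a modulus with $s(\omega)\le s_j+1$. Sort these by decreasing radius and keep every second one. Lemma~\ref{lem:many} applies with $N=\lceil N_j/2\rceil$ and $s=s_j+1$. As $1=O(\eta s_j)$ and $\log m=O(\eta z^2)$, it gives
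\[
z+\sqrt{z^2+2\ell_j}\le(1+O(\eta))\,s_j .
\]
Consequently, for every $\omega$ in octave $j\ge1$ of $\tilde r$,
\[
\tfrac18\Big(z+\sqrt{z^2+2\ell_j}\Big)^2\le(1+O(\eta))\;I\Big(\frac{(1+2\eta)r(\omega)+r_0-\bom}2\Big).
\]
For small octaves this follows from $I(t)\ge\|t_+\|^2/2$, and for the others from \eqref{eq:base}. By \eqref{eq:scale}, a choice $a=1+O(\eta)$ gives (F2) for $\tilde r$. Condition (F1) is preserved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
By definition, $r^\circ(\omega)$ is the least radius with $I(h_\omega/2)\ge C_n^2/8$, and $C_n^2/8\ge\Lambda$. The supports of $(h_\omega)_+$ and $(h_{\omega'})_+$ are nested, so $(h_\omega+h_{\omega'})_+$ dominates one of these two vectors. This gives (F1).

If $r^\circ(\omega)<1$, then \eqref{eq:quad} gives $nr^\circ(\omega)^2/2\ge\Lambda$, so $r^\circ(\omega)>2/\sqrt n$. Hence at most $\frac12\log_2n\le\log(en)$ octaves with $j\ge1$ are nonempty, and (F2) holds with $\ell_j=\bar\ell$. Theorem~\ref{thm:main}(a) applies. The comparison with $H$ follows from \eqref{eq:H} and $I(t)\ge\|t_+\|^2/2$.
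\end{proof}

\subsection{Computing the Estimators Efficiently}
Algorithm~\ref{alg:known} solves two monotone scalar problems. The first has its solution between $\omega(d_1)$ and $\min\{\omega(d_1)+1,H(\bom,z)\}$, and the second between $a_0$ and $a_0+1$. Rounding $R$ upward preserves the guarantee, with the rounded radius. After sorting, bisection to accuracy $\tau$ therefore costs $O(k^*\log(1/\tau))$, where $k^*$ is the number of neighbors used by $k^*$-NN.

\begin{algorithm}[ht]
\caption{Known modulus}\label{alg:known}
\begin{algorithmic}
\STATE \textbf{Input}: sorted vector $\bom$, labels $y$, level $\delta$
\STATE Find the least $R$ with $\sum_iI(R-\omega(d_i))\ge\log(2/\delta)$
\STATE Set $t=(R-\bom)_+$, $k=|\supp t|$ and $a_0=\max_{i\le k}(y_i+t_i-1)$
\STATE \textbf{Return}: the least $a\ge a_0$ with $\prod_{i\le k}\big(1+\gamma(t_i)(y_i+t_i-a)\big)_+\le2/\delta$
\end{algorithmic}
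\end{algorithm}

The estimator in Theorem~\ref{thm:main} searches over $\Omega$ and need not be efficient. The bound $H(\bom,C_n)$ of Corollary~\ref{cor:all}, however, can be reached without any search. Let $\cA$ consist of the first basis vector $e_1$ and the weight vectors $g/\sum_ig_i$, where $g\in\cD(\|\cdot_+\|^2/2,\rho,C_n^2/2)$ and $\rho$ ranges over the integer powers of two in $[C_n/\sqrt n,\,2mC_n]$. This set depends only on $n$ and $\delta$, and $|\cA|\le\frac12e^{13m}\log(en)$. Put $\bar z=\sqrt{2\Lambda'+2\bar\ell}$.

\begin{algorithm}[ht]
\caption{Unknown modulus}\label{alg:unknown}
\begin{algorithmic}
\STATE \textbf{Input}: labels $y$ sorted by distance from $x_0$, level $\delta$
\FOR{$k=1,\dots,n$}
\STATE $U_k=\min\{\langle\alpha,y\rangle+\bar z\|\alpha\|:\ \alpha\in\cA,\ \supp\alpha\subset[k]\}$
\STATE $V_k=\max\{\langle\alpha,y\rangle-\bar z\|\alpha\|:\ \alpha\in\cA,\ \supp\alpha\subset[k]\}$
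\ENDFOR
\STATE \textbf{Return}: $\min_k\max\{U_k,V_k\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $f$ be any function and $\beta_i=\max_{l\le i}|f(x_l)-f(x_0)|$. With probability at least $1-\delta$, the error of Algorithm~\ref{alg:unknown} is at most $(1+O(\Lambda^{-1/2}))H(\beta,C_n)$. After sorting, it runs in time $O(n)+e^{O(\sqrt\Lambda)}\log(en)$.
\end{theorem}
\begin{proof}
Let $r=H(\beta,C_n)\ge C_n/\sqrt n$, and note that $z'+\bar z=(1+O(\eta))C_n$. We claim that for some $\tilde r=(1+O(\eta))r$ there is $\alpha\in\cA$, with support $[k]$, such that
\begin{equation}\label{eq:oracle}
\beta_k\le\tilde r,\qquad\langle\alpha,\beta\rangle+(z'+\bar z)\|\alpha\|\le\tilde r .
\end{equation}
If $r>mC_n$, take $e_1$ and use $\beta_1\le r$. Otherwise apply Lemma~\ref{lem:dict} to $t=r-\beta$ with $r<\rho\le2r$, and rescale by $1+O(\eta)$. This gives $g$ with $\|g\|\ge z'+\bar z$ and $g\le\tilde r-\beta$ on $\supp g$. Thus $\langle g,\tilde r-\beta\rangle\ge(z'+\bar z)\|g\|$, and normalizing gives \eqref{eq:oracle}.

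By Hoeffding's inequality, with probability at least $1-\delta$ we have $|\langle\alpha,\epsilon\rangle|\le z'\|\alpha\|$ and $|\langle\alpha',\epsilon\rangle|\le\bar z\|\alpha'\|$ for all $\alpha'\in\cA$. Write $\theta=f(x_0)$. The first bound gives $U_k\le\theta+\tilde r$ and $V_k\ge\theta-\tilde r$. The second gives $U_k\ge\theta-\beta_k$ and $V_k\le\theta+\beta_k$. So $U_k$ and $V_k$ are both within $\tilde r$ of $\theta$. The output lies between them, because $U$ is nonincreasing and $V$ is nondecreasing.

\textbf{Running time.} Appendix~\ref{app:dict} lists the vectors explicitly. Each has at most $m$ steps, so it is evaluated in time $O(m)$ from the prefix sums of $y$.
\end{proof}

\subsection{Special Cases}
\paragraph{Affine estimators lose a constant factor.}
Let $\omega=0$, let $n$ be a large multiple of $4$, and let $\delta=2(3/4)^{n/2}$. Then $R(\bom,\Lambda)=1/3$, whereas $C\lambda=\sqrt{\log(4/3)}\approx0.536$.

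No sharper analysis of an affine estimator $c+\langle\alpha,y\rangle$ can close this gap. A finite radius forces $\sum_i\alpha_i=1$, and by symmetry we may take $c\ge0$. Let the noise consist of uniform signs. If exactly $3n/4$ signs are positive, then $\langle\alpha,\epsilon\rangle$ averages to $1/2$ over the cyclic shifts of $\epsilon$. So the error is at least $1/2$ with probability at least
\[
\frac1n\binom n{n/4}2^{-n}\ge\frac{(2\cdot3^{-3/4})^n}{n(n+1)} .
\]
This exceeds $\delta$ for large $n$, since $2\cdot3^{-3/4}>\sqrt3/2$. Every affine estimator thus needs radius at least $1/2$.

\paragraph{Small radii.}
If $R=R(\bom,\Lambda)\le1/3$, then \eqref{eq:quad} and \eqref{eq:H} give $R\ge H(\bom,z\sqrt{1-2R})\ge\sqrt{1-2R}\,H(\bom,z)$. So when $R$ and $\delta$ both tend to zero, the original $k^*$-NN rule is asymptotically optimal among all estimators.

\paragraph{The price of an unknown Lipschitz constant.}
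Fix $p\ge1$ and let $d_i=(i/n)^{1/p}$. Consider $\omega_L(s)=Ls$ for $1\le L\le n^{1/(2p)}$, and write $R_L=R(\bom_L,\Lambda)$. Let $n\to\infty$ and $\delta\to0$ with $\Lambda\le\log n$. Then the infimum of the $\kappa$ for which $L\mapsto\kappa R_L$ is attainable equals
\[
(1+o(1))\,(C_n/z)^{2/(p+2)}=(1+o(1))\Big(1+\sqrt{1+(\log\log n)/\Lambda}\Big)^{2/(p+2)} .
\]
To see this, compare the sum with an integral. For $r\le L$,
\[
\|(r-\bom_L)_+\|^2=c_p\,n\,r^{p+2}L^{-p}+O(r^2),\qquad c_p=\tfrac2{(p+1)(p+2)} .
\]
With \eqref{eq:quad} this gives, uniformly in $L$ and in $\kappa\in[\frac12,\log n]$,
\[
R_L\sim\big(2\Lambda L^p/(c_pn)\big)^{1/(p+2)},\qquad I\big((\kappa R_L-\bom_L)/2\big)\sim\kappa^{p+2}z^2/8 .
\]
The upper bound now follows from Corollary~\ref{cor:all}.

For the lower bound, Theorem~\ref{thm:known} excludes $\kappa<1/2$, and Theorem~\ref{thm:main}(b) lets us assume that the profile is feasible. The values $L\ge n^{1/(4p)}$ have $r_0=o(\kappa R_L)$, and they occupy at least $c_p'\log n$ octaves for some $c_p'>0$. One of these octaves has $\ell_j\ge\log(c'_p\log n)$. There (F2) gives $\kappa^{p+2}z^2\ge(1-o(1))C_n^2$.

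\section{Conclusions and Future Directions}\label{sec:conc}
We have determined, with sharp leading constants, which local error guarantees are possible on a given dataset, whether or not the smoothness is known. The answers depend only on the distances to the decision point. The distances between data points, which Anava and Levy suggested exploiting, therefore cannot improve these worst-case radii to first order as $\delta\to0$.

Our results have limits. At a fixed $\delta$, Theorem~\ref{thm:main} is tight only up to an absolute constant, which we have not optimized. The upper bounds cover binary labels, but the lower bounds use real-valued ones, so smaller radii are possible for classification. We also assume that $b$ is known, and we have not tested the algorithms empirically. An efficient estimator for every feasible profile remains open.

\appendix
\section{Hoeffding's Inequality}\label{app:hoeff}
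\begin{theorem*}[Hoeffding, Ville]
Let $\epsilon_i\in[-1,1]$ be independent and centered, and $S_k=\epsilon_1+\dots+\epsilon_k$. For $g\in\reals^n$ and $x,a,A>0$,
\[
\PP\big(\langle g,\epsilon\rangle>x\|g\|\big)\le e^{-x^2/2},\qquad
\PP\big(\exists k:\ S_k>ak+A/(2a)\big)\le e^{-A}.
\]
\end{theorem*}
Both bounds follow from $\EE e^{t\epsilon_i}\le e^{t^2/2}$. The second is the maximal inequality for the nonnegative supermartingale $\exp(2aS_k-2a^2k)$.

\section{Proof of \eqref{eq:quad} and \eqref{eq:scale}}\label{app:I}
On $(0,\frac13]$ we have
\[
2I(t)=-\log\Big(1-\frac{t^2}{(1-t)^2}\Big)=\log\Big(1+\frac{t^2}{1-2t}\Big),
\]
so $t^2<2I(t)\le t^2/(1-2t)\le3t^2$. On $[\frac13,1]$, the function $\log(4t)-t^2$ is concave and positive at both ends, and $\log x\le x^2/(2e)$ gives $\frac12\log(4t)\le2t^2$. This proves \eqref{eq:quad}.

On $[0,\frac13]$, $I$ is convex with $I(0)=0$, so $tI'(t)\ge I(t)$. On $[\frac13,1)$, $tI'(t)=\frac12\ge I(t)/2$. Hence $I(t)/\sqrt t$ is nondecreasing on $(0,\infty)$, which gives \eqref{eq:scale}.\qed

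\section{Proof of Lemma~\ref{lem:two}}\label{app:two}
We may assume that the left side is finite. Take $s>r(\omega)+r(\omega')$ close enough to this sum that $t=(s-\bom-\bom')_+/2$ has all entries below $1$. Let $D=I(t)$. By right-continuity it suffices to prove the bound for $D$.

Choose $\rho$ with $\omega(\rho)+\omega'(\rho)=s$, or $\rho=\infty$ if there is none. Define
\[
f(x)=\omega\big(\min\{d(x,x_0),\rho\}\big),\qquad f'(x)=s-\omega'\big(\min\{d(x,x_0),\rho\}\big).
\]
By monotonicity and subadditivity, $f\in\cF_\omega$ and $f'\in\cF_{\omega'}$. The difference $f'-f$ equals $s$ at $x_0$ and $2t_i$ at $x_i$.

For a scalar $t\in[0,1)$ let $Q_t$ have the following masses:
\[
\begin{array}{c|ccc}
&-(1-t)&1-t&1+t\\\hline
t\le\frac13&\frac{1-2t}{2(1-t)}&\frac1{2(1-t)}&0\\[4pt]
t>\frac13&\frac14&\frac1{4t}&\frac{3t-1}{4t}
\end{array}
\]
It has mean $t$ and is supported within distance $1$ of $t$. Let $y_i-(f(x_i)+f'(x_i))/2$ have law $Q_{t_i}$ under $f'$, and the reflected law under $f$, independently over $i$. Both models satisfy assumption (2).

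The masses of $Q_{t_i}$ at $\pm(1-t_i)$ equal $\frac12e^{-I(t_i)\pm a_i}$, where $a_i=-\frac12\log(1-2t_i)$ in the first row and $a_i=-\frac12\log t_i$ in the second. In both cases $0\le a_i\le\min\{2t_i,\frac12\log3\}$, so $\sum_ia_i^2\le8D$.

No output is accurate for both $f$ and $f'$. So $2\delta$ is at least the total mass of the minimum of the two label distributions:
\[
2\delta\ge e^{-D}\,\EE e^{-|S|},\qquad S=\sum_ia_i\sigma_i,
\]
where the $\sigma_i$ are independent uniform signs. Jensen's inequality gives $D+\sqrt{8D}\ge\log8$, so $D\ge1/4$.

For the other bound, sort the $a_i$ in decreasing order, appending a zero if $n$ is odd. Let $S'=\sum_ia_{2i}(\sigma_{2i-1}+\sigma_{2i})$. Then $|S-S'|\le a_1\le\frac12\log3$, and
\[
\EE\cos(\xi S')=\prod_i\cos^2(a_{2i}\xi)\ge(1-4D\xi^2)_+ .
\]
Use $e^{-|x|}=\int\frac{\cos(\xi x)}{\pi(1+\xi^2)}\,d\xi$ and keep only $|\xi|\le(1+8D)^{-1/2}$. This yields
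\[
2\delta\ge\frac{e^{-D}}{2\pi\sqrt{3(1+8D)}} .
\]
Hence either $D\ge\Lambda$ or $D\ge\Lambda-\frac12\log\Lambda-O(1)$.\qed

\section{Proof of Lemma~\ref{lem:dict}}\label{app:dict}
Round the entries of $t_+$ up to multiples of $\eta\rho$ and call the result $w$. Then $w\le\rho$, $\phi(w)\ge A$, and $w\le t+\eta\rho$ on $\supp w$. If $\phi(w_1)\ge A$, take $g=(w_1,0,\dots,0)$. There are at most $m$ such vectors.

Otherwise $w_i^2/2\le\phi(w_i)\le2w_i^2$ for all $i$, by \eqref{eq:quad}. Set to zero all entries after the first index at which the partial sums of $\phi(w_i)$ reach $A$. Now $A\le\phi(w)<2A$. Define
\[
q=\lceil\eta A/\phi(w_1)\rceil,\qquad g_i=w_{q\lceil i/q\rceil},
\]
with $w_i=0$ for $i>n$. Since $w_{i+q-1}\le g_i\le w_i$, the required upper bound on $g$ holds, and
\[
\phi(g)\ge\phi(w)-(q-1)\phi(w_1)\ge(1-\eta)A .
\]

It remains to count these vectors. The nonzero part of $g$ consists of blocks of length $q$ with values $l_1\eta\rho\ge l_2\eta\rho\ge\cdots$, where $l_k\in[m]$. We have
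\[
\frac{(\eta\rho)^2}2\sum_kl_k^2\le\frac{\phi(g)}q\le\frac{2A}q\le2m\,\phi(w_1)\le4m\rho^2,
\]
so $\sum_kl_k^2\le8m^3$. The vector $g$ is determined by $w_1$, which takes at most $m$ values, and by the multiset $\{l_k\}$. By the usual generating function bound for partitions, the number of such multisets is at most
\[
e^{8m}\prod_{l\ge1}\big(1-e^{-l^2/m^2}\big)^{-1}\le\exp\Big(8m-m\int_0^\infty\log(1-e^{-x^2})\,dx\Big)\le e^{11m},
\]
since the integral equals $-\Gamma(\frac32)\zeta(\frac32)>-3$. Let $\cD(\phi,\rho,A)$ consist of all vectors of the two forms above that fit in $n$ coordinates and have $\phi(g)\ge(1-\eta)A$. Its size is at most $m+me^{11m}\le e^{12m}$.\qed

\section{Proof of Lemma~\ref{lem:many}}\label{app:many}
\textbf{The alternatives.} Write $r_k=r(\omega_k)$ for $k\ge1$. Let
\[
f_k(x)=\big((1+\eta)r_k+r_0-\omega_k(d(x,x_0))\big)_+\in\cF_{\omega_k},\qquad g_k=(f_k(x_i))_{i\le n}.
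\]
Then $\|g_k\|\le s$ and $0\le g_k\le3r_k\le3\eta$. On $\supp g_k$, the vector that defines $s(\omega_k)$ is at least $\eta r_k$, so $|\supp g_k|\le s^2/(\eta r_k)^2$. For $l>k$, the Cauchy--Schwarz inequality gives
\[
\langle g_k,g_l\rangle\le3r_l\|g_k\|\sqrt{|\supp g_k|}\le3ms^2r_l/r_k .
\]
Keep every $J$th index, where $J=\lceil\log_2(24ms^2)\rceil$. This leaves $N'\ge N/J$ vectors whose pairwise inner products are at most $1/8$.

Let $c=1-3\eta\ge4/5$. For $\mu\in[0,3\eta]^n$, let $P_\mu$ be the law of independent labels in $\{-c,c\}$ with mean vector $\mu$. The noise is bounded by $1$. Let $\hat f$ attain $r$, and let $E=\{\hat f>r_0\}$. The zero function lies in every class, and $f_k(x_0)>r_0+r_k$. Therefore
\[
P_0(E)\le\delta,\qquad P_{g_k}(E^c)\le\delta .
\]

\textbf{Likelihood ratios.} In one coordinate, the Kullback--Leibler divergence of $P_\mu$ from $P_\nu$ vanishes to first order at $\mu_i=\nu_i$. Its second derivative in $\mu_i$ is $1/(c^2-\mu_i^2)=1+O(\eta)$. Both values of the log-likelihood ratio are $O(|\mu_i-\nu_i|)$. By Chebyshev's inequality there is an absolute constant $K_1$ such that
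\begin{equation}\label{eq:cheb}
P_\mu\Big(\log\frac{dP_\mu}{dP_\nu}>\psi(\|\mu-\nu\|)\Big)\le\frac1{16},\qquad\psi(x)=(1+K_1\eta)\frac{x^2}2+K_1x .
\end{equation}
Define $w\ge0$ by $\psi(w)=\log\frac1{16\delta}=z^2/2-\log32$. Then $w\le z$ and $z^2-w^2=O(z)$, so $w=z-O(1)$.

\textbf{The mixture.} Let $\mu_k=(1-w/s)g_k$ and $Z_k=dP_{\mu_k}/dP_0$. Then $\|g_k-\mu_k\|\le w$ and $\|\mu_k\|\le s-w$. Two applications of \eqref{eq:cheb} give
\[
P_{\mu_k}(E^c)\le\tfrac1{16}+\delta e^{\psi(w)}=\tfrac18,\qquad P_{\mu_k}\big(Z_k>e^{\psi(s-w)}\big)\le\tfrac1{16}.
\]
For retained indices $l\ne k$, the mean of $Z_l$ under $P_{\mu_k}$ is $\prod_i(1+\mu_{k,i}\mu_{l,i}/c^2)\le e^{1/(8c^2)}\le2$. By Markov's inequality, $\frac1{N'}\sum_{l\ne k}Z_l\le4$ with $P_{\mu_k}$-probability at least $1/2$.

Let $\bar Z$ be the average of the $N'$ retained ratios, and let $E'=E\cap\{\bar Z\le e^{\psi(s-w)}/N'+4\}$. We have shown that $P_{\mu_k}(E')\ge5/16$ for every retained $k$. Averaging over $k$,
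\[
\frac5{16}\le\EE_{P_0}\big[\bar Z\,\mathbf 1_{E'}\big]\le\frac{\delta e^{\psi(s-w)}}{N'}+\frac14 .
\]
Thus $\psi(s-w)\ge\log\frac{N'}{16\delta}$. With $Y=\sqrt{z^2+2\log N}$ and $X=(1+K_1\eta)(s-w)+K_1$, this implies
\[
Y^2\le2\psi(s-w)+2\log(32J)\le X^2+2\log(32J).
\]
Since $Y\ge z$ and $\log(32J)=O(s)$, we get $Y\le X+O(s/z)$. Finally, $w=z-O(1)$, $1/z=O(\eta)$ and $s\ge z$ give $z+Y\le(1+O(\eta))s$.\qed

\end{document}
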